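# Generalized Eigenspaces with Generative Priors: The Price of Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading generalized eigenvector in the range of a Lipschitz generative model can, under suitable conditions, be estimated at the optimal statistical rate with logarithmically many projections onto that range. Liu, Li and Chen asked for guarantees for the span of several eigenvectors. We determine the trade-off between samples, projections and accuracy for this problem, given an initial estimate. Our upper and lower bounds agree up to constants in the error, and up to a factor $d^3\log^2 n$ in the number of projections, for $d$ eigenvectors in $\mathbb R^n$. The answer is governed by the size $p$ of the largest cluster of leading eigenvalues. For fixed $d$, reaching the minimax rate from $m$ samples takes about $(m/h)^{(p-1)/2}$ projections, where $h$ measures the complexity of the generator. Thus one double eigenvalue rules out linear convergence. If $p\ge\log n$, the best rate attainable with polynomially many projections scales as $m^{-1/4}$ instead of $m^{-1/2}$. The lower bound holds for all algorithms with black-box access to the generator and uses no hardness conjecture.

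## 1 Introduction

For a symmetric matrix $A\in\mathbb R^{n\times n}$ and a positive definite matrix $B$, the generalized eigenvalue problem (GEP) asks for solutions of
$$Av_i=\lambda_iBv_i,\qquad \lambda_1\ge\dots\ge\lambda_n,$$
with $B$-orthonormal $v_i$. In principal component analysis (PCA), discriminant analysis and canonical correlation analysis (CCA), the object of interest is usually the subspace $\mathcal V=\operatorname{span}\{v_1,\dots,v_d\}$.

Estimating $\mathcal V$ from $m\le n$ observations requires prior information. Liu, Li and Chen [1] treat $d=1$, assuming that $v_1/\|v_1\|$ lies in the range of an $L$-Lipschitz map $G$ defined on a ball of radius $r$ in $\mathbb R^k$. Their projected Rayleigh flow method (PRFM) uses exact projections onto this range. Under conditions on $(A,B)$ and the initial vector, it converges linearly to squared error of order $h/m$, where
$$h=k\log(Lr).$$
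They leave the case of several eigenvectors open.

One would expect squared error $dh/m$ after a logarithmic number of block iterations. Perturbation theory also suggests that only the gap $\lambda_d-\lambda_{d+1}$ should matter. We show that both expectations fail. Suppose the leading eigenvalues form separated groups, the largest of size $p$. With about $Q$ projections, the optimal squared error is the smaller of the initial squared error and
$$\Psi(Q)=d\left(\frac hm+\tau\sqrt{\frac hm}+\frac{\tau^2}{Q}\right),\qquad \tau=\left(Q^{2/(p-1)}-1\right)^{-1/2},\tag{1}$$
where $\tau=0$ if $p=1$.

### 1.1 Related Work

**Structured eigenspaces:** Vu and Lei [2] bound the minimax risk for row-sparse and column-sparse principal subspaces. Our assumption is the generative analogue of column sparsity, since it constrains one basis of $\mathcal V$ and not every basis. Cai, Li and Ma [3] obtain minimax rates for general constraints through metric entropy. The first term of (1) is what that theory predicts. These results do not restrict computation. For sparse GEPs, the truncated Rayleigh flow [4] estimates one eigenvector. Kumar et al. [5] show that deflation can destroy sparsity, which obstructs one route from one eigenvector to several.

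**Eigenvalue problems with generative priors:** Following the work of Bora et al. [6] on compressed sensing, Liu et al. [7] analyzed a projected power method for one principal component and proved a statistical lower bound. For one spike and random generators, [8, 9] give evidence that no statistical–computational gap is present. We know of no earlier bound on the number of projections needed for $d\ge2$.

**Computational barriers:** The planted clique barrier for one sparse component [10], and its extensions to other structures [11], concern finding an initial estimate. Projected iterations succeed once a good one is supplied. The barrier studied here persists after initialization.

### 1.2 Contributions

- We prove that no algorithm making $Q$ projections or generator evaluations can beat, by more than a constant factor, the smaller of $\Psi(Q)$ and its initial squared error. This holds already for Gaussian PCA, with all other computation free.
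- We give an algorithm that attains this error with $O(d^3Q\log^2n)$ calls. It works for every Lipschitz generator and allows any bounded condition number of $B$.
- We deduce the number of projections needed for the minimax rate, and the optimal rate under a polynomial budget.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The orthogonal projector onto $\mathcal U$ is $P_{\mathcal U}$, and $\operatorname{dist}(\mathcal U,\mathcal V)=\|P_{\mathcal U}-P_{\mathcal V}\|_F$. The closed ball of radius $r$ in $\mathbb R^k$ is $B^k(r)$, and $\mathcal R(G)=G(B^k(r))$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameter $\omega$ introduced below. Throughout, $n$ exceeds a sufficiently large such constant.

## 2 Preliminary

### 2.1 Setup and Main Assumptions

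**Assumption 2.1.** The map $G:B^k(r)\to S^{n-1}$ is $L$-Lipschitz. Moreover $d\le k$, $Lr\ge n$, and $dh\le m\le n$.

The condition $Lr\ge n$ reflects the usual polynomial scaling for neural networks [1, 6].

**Assumption 2.2.** For some $\omega\ge1$, we have $\|A\|\le\omega$ and $\omega^{-1}I\preceq B\preceq\omega I$. The set $\{1,\dots,d\}$ is partitioned into known consecutive groups $I_1,\dots,I_\ell$, with $p=\max_j|I_j|$. Whenever $i$ is the last index of a group, $\lambda_i-\lambda_{i+1}\ge1/\omega$. For some choice of $B$-orthonormal eigenvectors, $v_i/\|v_i\|\in\mathcal R(G)$ for all $i\le d$.

Nothing is assumed about gaps inside a group. The basic case is $\ell=1$ and $p=d$, where only $\lambda_d-\lambda_{d+1}$ is bounded below. Since $|\lambda_i|\le\omega^2$, we always have $\ell\le2\omega^3$.

**Assumption 2.3.** We observe $m$ i.i.d. pairs of symmetric matrices $(A_j,B_j)$ with mean $(A,B)$. For every fixed matrix $Y$, the variables $\langle A_j-A,Y\rangle$ and $\langle B_j-B,Y\rangle$ have sub-exponential norm at most $\omega\|Y\|_F$.

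This is a matrix version of the perturbation assumption in [1]. It holds for outer products of Gaussian vectors with bounded covariance, and for their blocks. It therefore covers Gaussian PCA, CCA and two-sample covariance problems.

**Definition 2.4.** A *$Q$-call algorithm* receives the observations, the parameters, and a $d$-dimensional subspace $\mathcal U_0$ with $\operatorname{dist}(\mathcal U_0,\mathcal V)\le\varrho$. It may use randomness and unlimited computation. It accesses $G$ only through at most $Q$ adaptive calls of two kinds:

- an *evaluation* at $z$ returns $G(z)$;
- a *projection* of $x$ returns some $z\in\arg\min_{z'}\|G(z')-x\|$, together with $G(z)$.

It outputs a $d$-dimensional subspace $\hat{\mathcal V}$.

The methods of [1, 7] are of this type. Since $\mathcal R(G)$ lies on the unit sphere, projecting $x$ is the same as maximizing $\langle x,\cdot\rangle$ over $\mathcal R(G)$.

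### 2.2 Discussion on the Technical Novelty Compared to [1] and [7]

A projected step from $u$ maximizes a linear function over $\mathcal R(G)$, with a quadratic penalty for leaving $u$. In [1, 7], the iterate approaches a specific point of the range, so this search becomes increasingly local. With a repeated eigenvalue, the observations do not reveal which basis of the eigenspace lies in $\mathcal R(G)$. The best of $Q$ guesses misses a given basis vector by an angle of about $\arctan\tau$, however accurately the subspace is known.

The lower bound exploits this by hiding the eigenvectors behind other parts of the range. Hiding a point above a random spherical cap is an idea from oracle lower bounds for convex bodies [12]. Revealing one vertex per call is the idea behind lower bounds for conditional gradient methods [13]. We also use the tilted subspaces of [2], and generators that interpolate finite sets, as in [14]. The new step is to hide a signal of dimension much larger than $h$ inside a range of complexity $h$, and to balance this dimension against the sample size.

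The algorithm grows a search space from residuals, as in Davidson's method [15] and greedy pursuit [16]. Its analysis shows that an *unsuccessful* PRFM step bounds the residual's correlation with every nearby eigenvector. Thus the hidden basis never has to be found.

## 3 Main Results

We begin with the lower bound, which is proved in Appendix A.

**Theorem 3.1.** *Fix parameters as in Assumption 2.1 and groups $I_1,\dots,I_\ell$. Let $\omega$ be at least a sufficiently large absolute multiple of $\ell$, and let $Q\ge d$ and $0<\varrho\le1$. For every $Q$-call algorithm, there is an instance satisfying Assumptions 2.1–2.3, with an exact projection oracle, on which*
$$\operatorname{dist}^2(\hat{\mathcal V},\mathcal V)\ge c\min\{\varrho^2,\Psi(Q)\}$$
*with probability at least $1/2$. In this instance $B_j=B=I$ and $A_j=x_jx_j^\top$ with $x_j\sim\mathcal N(0,A)$.*

**Remark 3.2.** Exact ties are not essential. Changing each leading eigenvalue of the hard instance by at most $c/\sqrt{dm}$ changes the law of the data by at most $1/6$ in total variation, by Pinsker's inequality. The error bound then holds with probability at least $1/3$.

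The matching algorithm uses a rounded projection $\tilde{\mathcal P}_G$. It projects, rounds each coordinate of the latent vector toward zero to a multiple of $1/(n^2L\sqrt k)$, and evaluates $G$ there. This costs two calls and moves the answer by at most $n^{-2}$. All answers lie in a fixed set of size at most $e^{4h}$.

The constants $c_1,\alpha,\mu\in(0,1)$ and $C_0,\dots,C_4\ge1$ below depend only on $\omega$.

---

**Algorithm 1** Projected Rayleigh Subspace Method

Set $\phi=\arctan\tau$ and $\gamma_*=C_2\sqrt{h/m}+\tau/Q$. For $t=0,1,\dots$:

1. Set
$$\varepsilon=C_0\varrho\mu^t,\quad \theta=\frac{\varepsilon}{\sqrt d},\quad \gamma=\frac{c_1\theta^2}{\tau+\theta},\quad \eta=\frac{\sin\phi+\theta}{\gamma},\quad s=\left\lceil \frac{C_3\varepsilon^2}{\gamma^2}\right\rceil .$$
If $\gamma<\gamma_*$, stop and output $\mathcal U_t$.

2. Average $\lceil C_1h/\gamma^2\rceil$ unused observations to form $(\hat A,\hat B)$. With $U$ an orthonormal basis of $\mathcal U_t$, set
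$$\hat\Sigma=U^\top\hat BU,\qquad \hat R=\hat AU-\hat BU\hat\Sigma^{-1}U^\top\hat AU.$$
Order the eigenvectors of $(U^\top\hat AU,\hat\Sigma)$ by decreasing eigenvalue. Let $\mathcal Z_j\subseteq\mathbb R^d$ be the span of those indexed by $I_j$.

3. Set $\mathcal S=\mathcal U_t$ and make $\lceil C_4d^2\rceil$ passes. In each pass, draw $\lceil42pQ\log n\rceil$ independent uniform unit vectors from each $\mathcal Z_j$. For each drawn vector $a$, compute
$$b=(I-P_{\mathcal S})\hat Ra,\qquad y=\tilde{\mathcal P}_G(Ua+\eta b).$$
If $\langle b,y\rangle>\gamma\|(I-P_{\mathcal S})y\|$, enlarge $\mathcal S$ by $y$ and repeat with the same $a$. Otherwise move to the next $a$. End this step early if $s$ vectors have been added.

4. Let $\mathcal U_{t+1}$ be the column span of $U+\alpha P_{\mathcal S}\hat R$.

If $\hat\Sigma$ is not positive definite, or the update loses rank, output $\mathcal U_t$.

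---

The following guarantee is proved in Appendix B.

**Theorem 3.3.** *There is $\varrho_0\in(0,1]$, depending only on $\omega$, with the following property. Suppose that Assumptions 2.1–2.3 hold, $Q\ge d$ and $0<\varrho\le\varrho_0$. Then Algorithm 1 makes at most $Cd^3Q\log^2n$ calls, and with probability at least $1-1/n$,*
$$\operatorname{dist}^2(\hat{\mathcal V},\mathcal V)\le C\min\{\varrho^2,\Psi(Q)\}.$$

Apart from these calls, the algorithm uses only random sampling and linear algebra of cost polynomial in $n$ and $Q$.

**Corollary 3.4.** *Let $\omega$ be as in Theorem 3.1 and let $\varrho=\varrho_0$. Consider the squared error that can be guaranteed on every instance with probability $2/3$.*

1. *With unlimited calls, the optimal error is of order $dh/m$.*
2. *For fixed $d$ and $m/h\to\infty$, error $O(h/m)$ requires $\Omega((m/h)^{(p-1)/2})$ calls when $p\ge2$. For every $p\ge1$, it is attained with $O((m/h)^{(p-1)/2}\log^2n)$ calls. Here constants may depend on $d$.*
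3. *If $p\ge2$, the error after $Q\ge d$ calls is at least $cQ^{-3}$. In particular, linear convergence in the number of calls is impossible.*
4. *If $p\ge\log n$ and the budget is $n^\beta$ calls for fixed $\beta\ge3$, the optimal error is of order*
$$\min\left\{1,\ d\sqrt{\frac{ph}{m\log n}}\right\},$$
*with constants that may depend on $\beta$.*

*Proof.* We always have $\Psi\ge dh/m$. Taking $Q=d+\lceil(2m/h)^{(p-1)/2}\rceil$ gives $\tau^2\le h/m$ and $\Psi\le3dh/m$. Conversely, $\Psi=O(h/m)$ forces $\tau^2=O(h/m)$, and $\tau^2\ge Q^{-2/(p-1)}$. This proves 1 and 2. The same inequality gives $\tau^2/Q\ge Q^{-3}$, which proves 3.

For 4, if $n\le Q\le n^\beta$ then $\tau^2\asymp p/\log n$, and the middle term of (1) dominates. Apply Theorem 3.1 with $Q=\lfloor n^\beta\rfloor$ and Theorem 3.3 with $Q=n$. The latter uses at most $n^3$ calls because $d^2\le n$. ∎

## 4 Conclusion and Future Work

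Repeated eigenvalues leave the minimax rate for eigenspace estimation unchanged, but they determine the number of projections needed to reach it. With separated eigenvalues, polylogarithmically many suffice. With a large cluster, every polynomial budget halves the exponent of the sample size.

The lower bound concerns worst-case generators accessed as black boxes. It remains open whether a similar barrier holds for algorithms that read the weights of a network. Like [1], the upper bound assumes an initial estimate and exact projections. Other open problems are to remove the factor $d^3\log^2n$ and to describe the transition as the gaps inside a group grow from $1/\sqrt{dm}$ to a constant.

## References

[1] Z. Liu, W. Li, J. Chen. Generalized eigenvalue problems with generative priors. NeurIPS, 2024.

[2] V. Vu, J. Lei. Minimax sparse principal subspace estimation in high dimensions. Ann. Statist., 2013.

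[3] T. Cai, H. Li, R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. JMLR, 2021.

[4] K. M. Tan, Z. Wang, H. Liu, T. Zhang. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. JRSS B, 2018.

[5] S. Kumar, P. Sarkar, K. Tian, P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

[6] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[7] Z. Liu, J. Liu, S. Ghosh, J. Han, J. Scarlett. Generative principal component analysis. ICLR, 2022.

[8] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala, L. Zdeborová. The spiked matrix model with generative priors. NeurIPS, 2019.

[9] J. Cocola, P. Hand, V. Voroninski. Nonasymptotic guarantees for spiked matrix recovery with generative priors. NeurIPS, 2020.

[10] Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.

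[11] G. Wang, M. Lou, A. Pananjady. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535, 2023.

[12] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

[13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[14] A. Kamath, S. Karmalkar, E. Price. On the power of compressed sensing with generative models. ICML, 2020.

[15] E. Davidson. The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices. J. Comput. Phys., 1975.

[16] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process., 1993.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

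## A Proof of Theorem 3.1 (Lower Bound)

### A.1 Auxiliary Lemmas for Theorem 3.1

We use two standard facts. If $O$ is Haar distributed on $SO(N)$, $N\ge3$, and $\|Y\|_F\le1$, then for $t\ge0$ [17, Theorem 5.17],
$$\Pr(\langle Y,O\rangle\ge t)\le e^{-(N-2)t^2/24}.\tag{2}$$
By data processing, for any two laws and any event $\mathcal E$,
$$\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le \mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2.\tag{3}$$
Also $\tau^2\le p$, since $Q^{2/(p-1)}-1\ge 2\log Q/(p-1)$ and $Q\ge2$ when $p\ge2$.

**Lemma A.1.** *Let $q$ be uniform on $S^{p-1}$ with $p\ge2$, let $u$ be a unit vector, and let $0\le\psi<\pi/2$. Then*
$$\frac{\sin^{p-1}\psi}{\pi p}\le\Pr(\langle q,u\rangle\ge\cos\psi)\le\frac{\sin^{p-1}\psi}2.$$

*Proof.* The probability is $\int_0^\psi\sin^{p-2}\big/\int_0^\pi\sin^{p-2}$. With $\sigma=\sin\psi$, the numerator equals $\sigma^{p-1}\int_0^1t^{p-2}(1-\sigma^2t^2)^{-1/2}dt$. The last integral is at least $1/p$. It is at most its value at $\sigma=1$, which is half the denominator. The denominator is at most $\pi$. ∎

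Write $\mathbb R^n=\mathbb R^d\times\mathbb R^{n-d}$, and identify $\mathbb R^p$ with the first $p$ coordinates. For a unit vector $w\in\mathbb R^{n-d}$, let $\mathbb S_w$ be the unit sphere of $\mathbb R^d\times\mathbb Rw$.

**Lemma A.2.** *The ball $B^k(r)$ contains at least $e^{0.9h}$ disjoint closed balls, called cells, with the following property. Assign to some of the cells either a sphere $\mathbb S_w$ or a path in $S^{n-1}$ that starts at $e_1$ and has length at most $19$. Then some $L$-Lipschitz map $G$ sends each assigned cell onto its set and equals $e_1$ elsewhere. Its restriction to a cell depends only on that cell's assignment.*

*Proof.* A maximal packing of centers in $B^k(r/2)$ gives at least $(Lr/76)^k\ge e^{0.9h}$ disjoint balls of radius $19/L$. After rescaling, it suffices to give $19$-Lipschitz surjections from $B^k(1)$ that equal $e_1$ on the boundary.

For a path $\pi_0$ parametrized on $[0,1]$ at constant speed, use $z\mapsto\pi_0(1-\|z\|)$. For $\mathbb S_w$, use
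$$z\mapsto\exp_{e_1}\!\big(2\pi\min\{1,2-2\|z\|\}\,(z_1,\dots,z_d)\big),$$
where $\exp_{e_1}$ is the exponential map of this $d$-dimensional sphere. That map is $1$-Lipschitz and sends the ball of radius $\pi$ onto the sphere. Its argument is $6\pi$-Lipschitz in $z$. ∎

**The hard instances.** Fix $\theta\in(0,1/2]$, a matrix $M\in\mathbb R^{(n-d)\times p}$ with orthonormal columns, and a list $\mathcal W=(w_j)$ of at most $e^{0.7h}$ unit vectors in $\mathbb R^{n-d}$.

To one largest group assign the subspace
$$\{(\cos\theta\,q,\ \sin\theta\,Mq):q\in\mathbb R^p\}.$$
To the other groups assign disjoint coordinate subspaces of the appropriate dimensions, spanned by $e_{p+1},\dots,e_d$. Let $P_j$ be the projector assigned to $I_j$, and set
$$A=I+\sum_{j=1}^\ell(\ell+1-j)P_j,\qquad B=I,\qquad \mathcal U_0=\mathbb R^d\times\{0\}.$$
With Gaussian observations, the norm, gap and noise conditions hold. Also $\operatorname{dist}^2(\mathcal U_0,\mathcal V)=2p\sin^2\theta$.

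Let $G_0$ map cell $j$ onto $\mathbb S_{w_j}$ for each $j$. Then
$$\max_{v\in\mathcal R(G_0)}\langle(x,y),v\rangle=\Big(\|x\|^2+\max_j\langle w_j,y\rangle^2\Big)^{1/2}.\tag{4}$$
Its projection oracle selects the first maximizing $j$. It returns a maximizer in cell $j$, by a fixed rule that depends only on the query and $(j,w_j)$.

The range of $G_0$ need not contain the eigenvectors. For $p\ge2$, we add them as follows. Draw a uniformly random orthonormal basis $q_1,\dots,q_p$ of $\mathbb R^p$, and $p$ distinct unused cells uniformly at random. To the $i$-th of these cells assign a path that goes from $e_1$ to $q_i$ along a shortest arc of $S^{p-1}$, and then follows
$$(\cos t\,q_i,\ \sin t\,Mq_i),\qquad0\le t\le\theta.\tag{5}$$
Call the resulting generator $G_1$. It satisfies Assumptions 2.1 and 2.2. Its projection oracle returns the answer of $G_0$ whenever that answer is still optimal, and any optimal answer otherwise.

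**Lemma A.3.** *Suppose that $p\ge2$, $d\le Q\le e^{h/2}$, and that for some $J>0$,*
$$\|M^\top y\|^2\le J\max_j\langle w_j,y\rangle^2\ \text{ for all }y,\qquad J\theta^2\le\tau^2/1400.\tag{6}$$
*Run a $Q$-call algorithm on $G_0$ and on $G_1$, with the same observations and random seed. The outputs coincide with probability at least $3/4$.*

*Proof.* The matrix $A$ does not depend on the $q_i$. Hence the run on $G_0$ is independent of the $q_i$ and of the new cells. Condition on this run. The run on $G_1$ is identical unless an evaluation falls in a new cell, or a point of (5) exceeds (4) for some projection query.

There are at least $e^{0.8h}$ unused cells. The first event therefore has probability at most $Qpe^{-0.8h}\le ke^{-0.3h}\le1/8$.

Consider a projection query $(x,y)$, and let $x'$ be the first $p$ coordinates of $x$. By (6), the value (4) is at least $S=(\|x\|^2+\|M^\top y\|^2/J)^{1/2}$. The value on the arc (5) is at most
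$$\max_{\pm,\pm}\langle\pm x'\pm\theta M^\top y,\ q_i\rangle.$$
By Cauchy–Schwarz, each of these four vectors has norm at most $S\sqrt{1+J\theta^2}$. Apply Lemma A.1 with $\tan^2\psi=J\theta^2$. The second event has probability at most
$$2pQ\big(1+1/(J\theta^2)\big)^{-(p-1)/2}.\tag{7}$$

Put $u=\tau^{-2}$ and $z=p^{2/(p-1)}-1$, so that $z\le\min\{3,u\}$. We have $16p\le p^5$, and $(1+z)^5\le1+341z$ on $[0,3]$ by convexity. Therefore
$$(16pQ)^{2/(p-1)}\le(1+341z)(1+u)\le1+1365u\le1+1/(J\theta^2).$$
Thus (7) is at most $1/8$. ∎

### A.2 Complete Proof of Theorem 3.1

Set $\theta^2=c_*\min\{\varrho^2,\Psi(Q)\}/d$ for a small constant $c_*$. Then $\operatorname{dist}(\mathcal U_0,\mathcal V)\le\varrho$.

We will choose $(M,\mathcal W)$ at random and first run the algorithm on $G_0$. Take the block of $P_{\hat{\mathcal V}}$ formed by the last $n-d$ rows and first $p$ columns. Let $\hat M$ be this block scaled to unit Frobenius norm, or zero if the block vanishes. Define
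$$\mathcal E=\{\langle\hat M,M\rangle\ge\sqrt p/2\}.$$
The same block of $P_{\mathcal V}$ is $\sin\theta\cos\theta\,M$. Since $p\ge d/\ell$, outside $\mathcal E$ we have
$$\operatorname{dist}^2(\hat{\mathcal V},\mathcal V)\ge\tfrac34p\sin^2\theta\cos^2\theta\ge c\min\{\varrho^2,\Psi(Q)\}.\tag{8}$$

Let $\mathbb P$ be the joint law of $M$, $\mathcal W$, the observations and the seed. Let $\mathbb P_0$ be the same law with the observations generated at $\theta=0$, so that they are independent of $(M,\mathcal W)$. If $1+\beta\le1+\ell$ is the eigenvalue of the tilted group, the formula for Gaussian divergence gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{m\beta^2p\sin^2\theta}{2(1+\beta)}\le\frac{\ell mp\theta^2}2.$$

Put $N_0=\lfloor h/8\rfloor$, which is at least $h/9$. In each case below we find $N\ge N_0$ such that
$$\mathbb P_0(\mathcal E)\le e^{-c'Np},\qquad m\theta^2\le27c_*N,\tag{9}$$
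where $c'>0$ is absolute. For small $c_*$ and large $n$, (3) then gives $\mathbb P(\mathcal E)\le1/4$.

The cases depend on $\Gamma=\tau\sqrt{m/h}$, which is at most $\sqrt n$.

**Case 1: $\Gamma\le1$.** Here $\theta^2\le3c_*h/m$. Choose $p$ disjoint blocks of $N_0$ coordinates in $\mathbb R^{n-d}$. Let column $i$ of $M$ have independent uniform entries $\pm N_0^{-1/2}$ on block $i$, and zeros elsewhere. Let $\mathcal W$ list all $p2^{N_0}$ possible columns.

Then $G_0$ is deterministic, so $\hat M$ is independent of $M$ under $\mathbb P_0$. Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le e^{-N_0p/8}$, and (9) holds with $N=N_0$. The range of $G_0$ contains the eigenvectors $(\cos\theta\,e_i,\sin\theta\,Me_i)$, so $G_0$ is itself a valid generator in this case.

In the remaining cases $\Gamma>1$. Hence $p\ge2$ and $n\le e^{h/2}$. Also $Q^{2/(p-1)}\le1+m/h\le n$, so $Q\le e^{h/2}$.

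**Case 2: $1<\Gamma\le Q$.** Here $\theta^2\le3c_*\tau\sqrt{h/m}$. Take $\lceil\Gamma\rceil$ disjoint blocks of $N_0$ coordinates, and let $N=\lceil\Gamma\rceil N_0$. They fit in $\mathbb R^{n-d}$, since
$$N\le\tau\sqrt{mh}/4\le\sqrt{dhm}/4\le n/4.$$
Let $M$ consist of the first $p$ columns of a Haar rotation of these $N>p$ coordinates.

Let $\mathcal W$ be the union of $1$-nets of the unit spheres of the blocks, each of size at most $3^{N_0}$. Then $|\mathcal W|\le e^{0.7h}$. Every unit vector in a block has inner product at least $1/2$ with a net point. Taking the block on which $y$ has the largest norm gives the first part of (6) with $J=4\lceil\Gamma\rceil$. The second part follows from $J\theta^2\le24c_*\tau^2$.

Again $G_0$ is deterministic, so (2) gives the first part of (9). The second follows from $m\theta^2\le3c_*\Gamma h\le27c_*N$.

**Case 3: $\Gamma>Q$.** Here $\theta^2\le3c_*\tau^2/Q$ and $Q\le\sqrt n$. Put $J_0=\lceil16Q/p\rceil$ and $J=pJ_0\le17Q$. Let $w_1,\dots,w_J$ be a uniformly random orthonormal frame in $\mathbb R^{n-d}$. Split the indices into $p$ sets of size $J_0$. Let column $i$ of $M$ be $J_0^{-1/2}$ times the sum of the $w_j$ in set $i$. Then $\|M^\top y\|^2\le\sum_j\langle w_j,y\rangle^2$ and $J\theta^2\le51c_*\tau^2$, so (6) holds.

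Each answer of $G_0$ is determined by the query and one pair $(j,w_j)$, or is the default value $e_1$, to which we give index $0$. Fix a sequence of $Q$ indices in $\{0,\dots,J\}$, and simulate the algorithm as if these indices had been selected. If the simulation is inconsistent, use a fixed output. Under $\mathbb P_0$, the simulated $\hat M$ depends on the frame only through the listed vectors.

Write $M=M_1+M_2$, where $M_1$ collects the terms involving these vectors. Then $\|M_1\|_F^2\le Q/J_0\le p/16$. Given the listed vectors, the others form a uniform frame in a space of dimension at least $n/2$. The quantity $\langle\hat M,M_2\rangle$ is a linear function of this frame with norm at most one. By (2), it is at least $\sqrt p/4$ with probability at most $e^{-np/1000}$.

The actual run agrees with one of the simulations. Hence
$$\mathbb P_0(\mathcal E)\le(J+1)^Qe^{-np/1000}\le e^{-np/2000}.$$
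Since $m\theta^2\le c_*n$, (9) holds with $N=n$.

**Conclusion.** In Case 1, (8) holds on a valid random instance with probability at least $3/4$. In Cases 2 and 3, Lemma A.3 shows that it holds for the run on $G_1$ with probability at least $1/2$. Averaging yields a fixed instance with the claimed property. ∎

## B Proof of Theorem 3.3 (Guarantees for Algorithm 1)

### B.1 Auxiliary Lemmas for Theorem 3.3

Let $V=[v_1,\dots,v_d]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a full-rank matrix $U$ with column span $\mathcal U$, define
$$f(U)=\operatorname{tr}\big[(U^\top BU)^{-1}U^\top AU\big],\qquad\Phi(\mathcal U)=\operatorname{tr}\Lambda-f(U).$$
From now on $U$ has orthonormal columns. Put
$$\Sigma=U^\top BU,\qquad R=AU-BU\Sigma^{-1}U^\top AU.$$
Decompose $V=UX+W$ with $U^\top BW=0$. Note that $U^\top R=U^\top\hat R=0$.

**Lemma B.1.** *We have $\Phi(\mathcal U)\asymp\|W\|_F^2\asymp\operatorname{dist}^2(\mathcal U,\mathcal V)$. If $\Phi(\mathcal U)$ is below a small constant, then*
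$$\|X\|,\|X^{-1}\|\le C,\qquad\|R\|_F\le C_R\sqrt{\Phi(\mathcal U)},\qquad\langle RX,V\rangle\ge c\,\Phi(\mathcal U)$$
*for a constant $C_R$. Moreover, whenever $\|D\|_F\le1/2$,*
$$f(U+D)\ge f(U)+2\langle R\Sigma^{-1},D\rangle-C\|D\|_F^2.\tag{10}$$

*Proof.* Let $\pi_i\in[0,1]$ be the squared $B$-norm of the $B$-orthogonal projection of $v_i$ onto $\mathcal U$. Then $f(U)=\sum_{i\le n}\lambda_i\pi_i$ and $\sum_i\pi_i=d$. Put
$$\delta^2=\operatorname{tr}(W^\top BW)=\sum_{i\le d}(1-\pi_i)=\sum_{i>d}\pi_i.$$
It follows that $\delta^2/\omega\le\Phi(\mathcal U)\le2\omega^2\delta^2$. The $B$-norm is equivalent to the Euclidean norm, and the singular values of $V$ lie in $[\omega^{-1/2},\omega^{1/2}]$. Hence $\delta^2\asymp\|(I-P_{\mathcal U})V\|_F^2\asymp\operatorname{dist}^2(\mathcal U,\mathcal V)$.

The identity $X^\top\Sigma X=I-W^\top BW$ bounds $X$ and $X^{-1}$. Let $\Pi=I-BU\Sigma^{-1}U^\top$. Then $R=\Pi AU$, $\Pi BU=0$ and $\Pi^\top V=W$. Thus $RX=\Pi(BW\Lambda-AW)$, which bounds $\|R\|_F$. Using $V^\top BW=W^\top BW$, we also obtain
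$$\langle RX,V\rangle=\operatorname{tr}\big(W^\top A(V-W)\big)=\operatorname{tr}(W^\top BW\Lambda)-\operatorname{tr}(W^\top AW).$$
Since $A\preceq\lambda_{d+1}B+2\omega^2BVV^\top B$, this is at least $(\lambda_d-\lambda_{d+1})\delta^2-2\omega^2\delta^4$.

Finally, the gradient of $f$ at $U$ is $2R\Sigma^{-1}$. Along the segment from $U$ to $U+D$, the second derivative is a sum of a fixed number of traces. Each contains exactly two factors $D$ or $D^\top$, and its other factors have bounded spectral norm. Each is therefore $O(\|D\|_F^2)$. ∎

For the remaining lemmas, fix an iteration that does not stop at Step 1, and condition on the past. Write $\mathcal U=\mathcal U_t$, and assume that $\Phi(\mathcal U)\le\varepsilon^2$ with $\varepsilon$ below a small constant. Put $E=\hat A-A$, $F=\hat B-B$ and $\Xi=\hat R-R$. We have $n^{-1/2}\le\gamma\le\theta$ and $s\ge d$.

Let $\mathcal N$ consist of the coordinate vectors and all possible values of $\tilde{\mathcal P}_G$. Then $|\mathcal N|\le e^{5h}$.

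**Lemma B.2.** *Let $\zeta\in(0,1)$, and let $C_1$ be large enough in terms of $\zeta$, $C_3$ and $\omega$. With probability at least $1-n^{-3}$, we have $\hat\Sigma\succeq I/(2\omega)$, and*
$$\|P_{\mathcal T}EU\|_F,\ \|P_{\mathcal T}FU\|_F,\ \|P_{\mathcal T}\Xi\|_F\le\zeta\varepsilon$$
*for every space $\mathcal T$ spanned by $\mathcal U$, $\mathcal V$ and at most $s$ points of $\mathcal N$.*

*Proof.* It suffices to consider the at most $e^{5hs}$ spaces given by $s$-tuples. Each has dimension at most $3s$. For each, take a $1/2$-net of the unit sphere of $n\times d$ matrices with columns in $\mathcal T$, of size at most $5^{3sd}$. Then $\|P_{\mathcal T}EU\|_F\le2\max_Y\langle E,YU^\top\rangle$ over this net, and likewise for $F$.

The batch size $m'$ satisfies $sh/m'\le2C_3\varepsilon^2/C_1\le1$. Also $h\ge d\log n$. By Bernstein's inequality and a union bound, the first two norms are at most $C\sqrt{sh/m'}$ with the stated probability. In particular $\|U^\top FU\|\le1/(2\omega)$, which gives the bound on $\hat\Sigma$.

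With $H=\Sigma^{-1}U^\top AU$ and $\hat H=\hat\Sigma^{-1}U^\top\hat AU$, we have
$$\hat H-H=\hat\Sigma^{-1}(U^\top EU-U^\top FUH),\qquad\Xi=EU-FU\hat H-BU(\hat H-H).$$
So the third norm is also at most $C\sqrt{sh/m'}$. Now take $C_1$ large. ∎

We work on this event from now on.

**Lemma B.3.** *There is a matrix $\tilde X$ with $\|\tilde X-X\|_F\le C\varepsilon$ whose $i$-th column lies in $\mathcal Z_j$ whenever $i\in I_j$.*

*Proof.* The matrix
$$Z=U^\top\hat AUX-\hat\Sigma X\Lambda=-U^\top AW+U^\top EUX-U^\top FUX\Lambda$$
satisfies $\|Z\|_F\le C\varepsilon$. In spectral norm, $X^\top\hat\Sigma X=I+O(\varepsilon)$, and hence $X^\top U^\top\hat AUX=\Lambda+O(\varepsilon)$. By the min–max principle, the eigenvalues of $(U^\top\hat AU,\hat\Sigma)$ satisfy $|\hat\lambda_l-\lambda_l|\le C\varepsilon$.

Let $o_l$ be the corresponding $\hat\Sigma$-orthonormal eigenvectors. Then
$$o_l^\top Ze_i=(\hat\lambda_l-\lambda_i)\,o_l^\top\hat\Sigma Xe_i.$$
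If $l$ and $i$ lie in different groups, then $|\hat\lambda_l-\lambda_i|\ge1/(2\omega)$. Define $\tilde Xe_i$ as the $\hat\Sigma$-orthogonal projection of $Xe_i$ onto $\mathcal Z_j$. Summing squares over these pairs $(l,i)$ proves the bound. ∎

The next lemma describes what an unsuccessful projection certifies. Put $\rho=\sin\phi+\theta$, so that $\eta=\rho/\gamma\ge1$.

**Lemma B.4.** *If the test in Step 3 fails for $a$ and $b$, then for every $v\in\mathcal R(G)$,*
$$\langle b,v\rangle\le\gamma\rho+\frac{\gamma}{2\rho}\|v-Ua\|^2.$$

*Proof.* Since $\mathcal N$ contains the coordinate vectors, every row of $\Xi$ has norm at most $\varepsilon$. Hence $\|b\|\le\|\hat R\|_F\le\sqrt n$. Put $u=Ua$. Optimality of the projection before rounding gives
$$\langle u+\eta b,v\rangle\le\langle u+\eta b,y\rangle+2\eta n^{-3/2}.$$
The failed test gives $\langle b,y\rangle\le\gamma\|y-u\|$, because $u\in\mathcal S$. As $u,v,y$ are unit vectors,
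$$\langle b,v\rangle\le\gamma\|y-u\|-\frac{\|y-u\|^2}{2\eta}+\frac{\|v-u\|^2}{2\eta}+2n^{-3/2}.$$
The first two terms sum to at most $\eta\gamma^2/2=\gamma\rho/2$. The last term is at most $\gamma^2/2\le\gamma\rho/2$. ∎

**Lemma B.5.** *Let $C_3=(C_R+2)^2$. There is a constant $c_2>0$ such that the following holds for all sufficiently small $c_1,\zeta$ and sufficiently large $C_4$. With probability at least $1-n^{-3}$ over the draws in Step 3, the final matrix $D=P_{\mathcal S}\hat R$ satisfies $\|D\|_F\le C\varepsilon$, and*
$$\Phi(\mathcal U)>\varepsilon^2/2\quad\Longrightarrow\quad\|D\|_F\ge c_2\varepsilon.$$

*Proof.* **Size of the search space.** Each added vector increases $\|P_{\mathcal S}\hat R\|_F^2$ by more than $\gamma^2$. Lemmas B.1 and B.2 give $\|P_{\mathcal S}\hat R\|_F\le(C_R+1)\varepsilon$ throughout. So fewer than $s$ vectors are added, and all passes are completed.

For a pass that starts at $\mathcal S'$ and ends at $\mathcal S''$, put
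$$R'=(I-P_{\mathcal S'})\hat R,\qquad g=\|(P_{\mathcal S''}-P_{\mathcal S'})\hat R\|_F.$$
The values $g^2$ sum to $\|D\|_F^2$. Therefore some pass has
$$g\le\sqrt{C_3/C_4}\;\varepsilon/d.\tag{11}$$

**Good directions.** Write $V=U\tilde X+\tilde W$, with columns $\tilde x_i$ and $\tilde w_i$. Then $\|\tilde W\|_F\le C\varepsilon$ and $\|\tilde x_i\|\asymp1$. Put $q_i=\tilde x_i/\|\tilde x_i\|$. For $i\in I_j$, call a draw $a\in\mathcal Z_j$ *good for $i$* if
$$\langle a,q_i\rangle\ge\cos\phi\quad\text{and}\quad\big\langle R'(a-\langle a,q_i\rangle q_i),v_i\big\rangle\ge0.$$

At the start of a pass, $q_i$ and $R'$ are fixed. If $|I_j|=1$, a draw is good with probability $1/2$. Otherwise, use $\sin^{p-1}\phi=1/Q$, Lemma A.1, and the symmetry that negates the component of $a$ orthogonal to $q_i$. A draw is then good with probability at least $1/(7pQ)$.

Thus a given pass has no good draw for a given $i$ with probability at most $n^{-6}$. Since $d^2\le n$, with probability at least $1-n^{-3}$ every pass has a good draw for every $i$.

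**The remaining residual.** Consider a pass satisfying (11), and let $a$ be good for $i$. When its test fails,
$$R'a=b+(P_{\mathcal S}-P_{\mathcal S'})\hat Ra.$$
The last vector is orthogonal to $\mathcal U$ and has norm at most $g$. Also
$$\left\|\frac{v_i}{\|v_i\|}-Ua\right\|\le C\|\tilde w_i\|+\sqrt2\sin\phi.$$
Lemma B.4 therefore gives
$$\langle R'a,v_i\rangle\le C\gamma\big(\rho+\|\tilde w_i\|^2/\rho\big)+g\|\tilde w_i\|.$$

The right side also bounds $\cos\phi\,\langle R'q_i,v_i\rangle$. This is trivial if that quantity is negative, and follows from goodness otherwise. Multiply by $\|\tilde x_i\|$ and sum over $i$. Since $\varepsilon^2\le d\rho^2$,
$$\cos\phi\,\langle R'\tilde X,V\rangle\le C\big(d\gamma\rho+g\sqrt d\,\varepsilon\big).$$
Now $\rho/\cos\phi\le2(\tau+\theta)$ and $1/\cos\phi=\sqrt{1+\tau^2}\le\sqrt{2d}$. By the definition of $\gamma$ and (11),
$$\langle R'\tilde X,\tilde W\rangle=\langle R'\tilde X,V\rangle\le C\big(c_1+\sqrt{C_3/C_4}\big)\varepsilon^2.\tag{12}$$

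**The full residual.** Suppose that $\Phi(\mathcal U)>\varepsilon^2/2$. Since $U^\top R=0$, Lemmas B.1 and B.3 give
$$\langle R\tilde X,\tilde W\rangle=\langle RX,V\rangle+\langle R(\tilde X-X),W\rangle\ge c\varepsilon^2-C\varepsilon^3.$$
The columns of $\tilde W$ lie in $\mathcal U+\mathcal V$, so $|\langle\Xi\tilde X,\tilde W\rangle|\le C\zeta\varepsilon^2$. Subtract (12). For small $\varepsilon,\zeta,c_1$ and large $C_4$, we obtain
$$\langle P_{\mathcal S'}\hat R\tilde X,\tilde W\rangle\ge c\varepsilon^2/2.$$
The left side is at most $C\varepsilon\|P_{\mathcal S'}\hat R\|_F\le C\varepsilon\|D\|_F$. This proves the lemma. ∎

### B.2 Complete Proof of Theorem 3.3

**Contraction.** Fix $C_3$, $c_1$ and $C_4$ as in Lemma B.5. Since $P_{\mathcal S}R=D-P_{\mathcal S}\Xi$,
$$2\langle R\Sigma^{-1},D\rangle\ge\frac2\omega\|D\|_F^2-2\omega\zeta\varepsilon\|D\|_F\ge\frac1\omega\|D\|_F^2-\omega^3\zeta^2\varepsilon^2.$$
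For a sufficiently small constant $\alpha$, applying (10) to $\alpha D$ gives
$$\Phi(\mathcal U_{t+1})\le\Phi(\mathcal U_t)-\frac\alpha{2\omega}\|D\|_F^2+\alpha\omega^3\zeta^2\varepsilon^2.$$
Choose $\zeta$ small enough for Lemma B.5 and so that $\omega^3\zeta^2\le\min\{1/4,\,c_2^2/(4\omega)\}$. Then choose $C_1$ by Lemma B.2.

If $\Phi(\mathcal U_t)\le\varepsilon^2/2$, the right side is at most $3\varepsilon^2/4$. Otherwise, by Lemma B.5, it is at most $(1-\alpha c_2^2/(4\omega))\varepsilon^2$. Hence
$$\Phi(\mathcal U_{t+1})\le\mu^2\varepsilon^2,\qquad\text{where }\mu^2=\max\{3/4,\ 1-\alpha c_2^2/(4\omega)\}.$$

Write $\varepsilon_t,\gamma_t$ for the parameters of iteration $t$. Choose $C_0$ by Lemma B.1 so that $\Phi(\mathcal U_0)\le\varepsilon_0^2$. Choose $\varrho_0$ so that $C_0\varrho_0$ is below the small constants required above.

The first index $T$ with $\gamma_T<\gamma_*$ is deterministic. Since $\gamma_{t+1}\le\mu\gamma_t$, $\gamma_0\le1$ and $\gamma_*\ge n^{-1/2}$, we have $T\le C\log n$. By induction, $\Phi(\mathcal U_T)\le\varepsilon_T^2$ with probability at least $1-2Tn^{-3}\ge1-1/n$.

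**Error.** In every iteration, $c_1\theta^2=\gamma(\tau+\theta)$ implies
$$\theta^2\le C(\tau\gamma+\gamma^2).\tag{13}$$
Thus $\varepsilon_T^2\le Cd(\tau\gamma_*+\gamma_*^2)\le C\Psi(Q)$. Also $\varepsilon_T\le C_0\varrho$. Lemma B.1 converts these into the claimed error bound.

**Observations.** The number used is at most
$$\sum_{t<T}\frac{2C_1h}{\gamma_t^2}\le\frac{2C_1h}{(1-\mu^2)\gamma_*^2}\le m,$$
provided that $C_2^2\ge2C_1/(1-\mu^2)$.

**Calls.** Each drawn direction causes at most one failed test. There are $O(d^2\ell pQ\log n)=O(d^3Q\log n)$ draws per iteration. By (13) and $\gamma\ge\tau/Q$, the number of successful tests per iteration is at most
$$s\le Cd(1+\tau/\gamma)\le CdQ.$$
Each test costs two calls, and there are $O(\log n)$ iterations. The total is $O(d^3Q\log^2n)$. ∎
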